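# A Short Proof of Price Equilibrium in the Dual-Feature Market without Brand Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the market model of Fang and Huang, in which companies at fixed positions choose bounded prices and uniformly distributed customers pay a quadratic distance cost. Their main existence theorem says that, without brand effect ($q=0$), a pure Nash equilibrium exists in the market with two features. We give a short proof of this theorem at full strength. A company's revenue is its price times the width of its market times the mean height of its market. The inequality of arithmetic and geometric means then shows that best responses are unique, and Brouwer's theorem gives an equilibrium. The proof uses no derivatives and no case analysis of neighbors, and it does not invoke the Brunn–Minkowski or Prékopa–Borell theorems. We also show that the further existence claim, for one feature and linear brand effect ($q=1$), is false as stated. An explicit market with two price-setting companies and fixed-price outside rivals has no pure equilibrium for any sufficiently small positive brand weight.

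## 1. Introduction

Consider a laptop maker whose customers care about weight and screen size. When it raises its price, it loses buyers to several rivals at once. Along the way, some rivals stop competing with it directly and others begin to. Its revenue therefore follows different formulas at different prices, and might seem able to have two equally high peaks. Its best price could then jump as the rivals adjust theirs, and the market might have no equilibrium.

Fang and Huang [6] study this question in a Hotelling model with infinitely many companies, finitely many of which set prices. Their main existence result [6, Theorem 5] is that the two-dimensional market without brand effect always has a pure Nash equilibrium. Their proof computes the vertices of a company's market polygon, differentiates its revenue twice, and follows the second derivative through each change in the polygon's shape.

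Our proof does not need the shape. It rests on the identity

$$\text{Revenue}=\text{Price}\times\text{Width}\times\text{Mean height}.\tag{1}$$

Suppose that two different prices are both optimal. At their average, the company serves a region that has the average width and the average mean height. Each factor in (1) is then at least the geometric mean of its two old values, and the price factor is strictly larger. So the average price earns more, which is a contradiction.

This paper contributes the following.

- We prove existence for $q=0$ in the dual-feature market, and also in the single-feature market, for arbitrary positions and any finite number of price-setting companies. Beyond elementary facts about convex sets and area, only Brouwer's theorem is used.
- The proof shows that best responses in these markets are unique and continuous.
- We give a counterexample to existence in the single-feature market with $q=1$ [6, Theorem 7]. It uses an outside company whose fixed price places it on the edge of survival.

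Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 gives the facts we need about market areas. Section 5 proves the main theorem. Section 6 presents the counterexample, which is verified in the appendix. The main proof is complete in Sections 3–5.

### 1.1 Notations

Points and vectors are in bold. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $|\mathcal X|$ for the volume (length or area) of a set $\mathcal X$. We put $z^+=\max(z,0)$.

## 2. Related work

Hotelling [11] introduced price competition between sellers on a line. D'Aspremont, Gabszewicz and Thisse [5] showed that a price equilibrium can fail to exist under his linear distance cost, and that a quadratic cost restores it.

The closest earlier work is that of Caplin and Nalebuff [4]. They prove existence for a broad class of multi-dimensional markets. They use the convexity of the sets of buyers, apply the aggregation theorems of Prékopa [12] and Borell [2] to obtain a concavity property of demand, deduce that profit is quasi-concave, and finish with a fixed point theorem. Their argument adapts to the present model with $q=0$ once customers are restricted to a large cube, and it is the shortest earlier route that we know. For uniform customers, its essential input is the Brunn–Minkowski inequality. The proof in [6] instead seeks quasi-concavity by direct computation.

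We keep the outline of [4], from convexity to a fixed point, and replace its middle by a direct comparison of the three factors in (1). The area estimate in that comparison is classical. It is Bonnesen's inequality [1]

$$|\mathcal A+\mathcal B|\ge(m+n)\left(\frac{|\mathcal A|}{m}+\frac{|\mathcal B|}{n}\right)$$

for planar convex bodies whose projections on a line have lengths $m$ and $n$; see also [3, 7, 10]. We claim no novelty for this inequality or for proving it by slicing, and we prove what we need in place.

The simplification is that this form fits the revenue exactly and needs only an affine matching of slices. The usual proofs of Brunn–Minkowski match slices by cumulative volume, through a nonlinear change of variables, or use induction on unions of boxes followed by approximation [8]. We need neither, and we need no separate passage from demand to profit. In return, our argument is limited to one or two features and uniform customers, which is the setting of the existence theorems in [6].

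Preferences that depend on a seller's number of customers were studied for a spatial duopoly by Grilo, Shy and Thisse [9]. That a failure of quasi-concavity can destroy equilibrium is an old theme [13]. Section 6 shows how such a failure arises in the model of [6].

## 3. Model and Preliminaries

We use the model of [6]. Customers are spread over $\mathbb R^K$ with unit density. An infinite set $\mathcal N'$ of companies occupies fixed positions $\mathbf x_j$, with finitely many companies in each bounded region. The set $\mathcal N$ of companies inside a given cube are the *players*. Each player $i$ chooses a price $P_i\in[0,P_{upper}]$, where $0<P_{upper}<\infty$. Every other company has a fixed nonnegative price. We write $\mathbf P=(P_i,P_{-i})$ for the players' prices.

The *aggregate price* of company $j$ for customer $\mathbf x$ is

$$P_j\{\mathbf x\}=P_j+\|\mathbf x-\mathbf x_j\|^2-\beta S_j^{\,q},\qquad\beta,q\ge0,\tag{2}$$

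where $S_j$ is defined as follows.

**Definition 1 (Market area).** The market of company $j$ is
$$\mathcal S_j=\{\mathbf x: P_j\{\mathbf x\}<P_k\{\mathbf x\}\text{ for all }k\ne j\}.$$
Its market area is $S_j=|\mathcal S_j|$, and its revenue is $W_j=P_jS_j$. It *survives* if $S_j>0$.

**Definition 2 (Nash equilibrium).** A *best response* of player $i$ to $P_{-i}$ is a maximizer of $W_i(\cdot,P_{-i})$ on $[0,P_{upper}]$. A price vector is a (pure) *Nash equilibrium* if every player's price is a best response.

When $q=0$, the last term of (2) is the constant $-\beta$ for every company, so it cancels from all comparisons.

As is implicit in [6], we assume that no player shares its position with another company, and that the players' market areas are always finite. For $q=0$, finiteness holds if every point is within a fixed distance of some company and all prices are bounded. The remark in Section 5.2 removes both assumptions from the existence theorems.

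We cite one result.

**Theorem 1 (Brouwer).** *Every continuous map from a nonempty compact convex subset of $\mathbb R^N$ to itself has a fixed point.*

It is used through the following standard consequence.

**Lemma 1.** *If every $W_i$ is continuous in $\mathbf P$ and best responses are always unique, then a Nash equilibrium exists.*

*Proof.* Let $b_i(\mathbf P)$ be the best response to $P_{-i}$. Suppose that $\mathbf P^n\to\mathbf P$ and that $b_i(\mathbf P^n)\to p$ along a subsequence. For every admissible price $p'$ we have $W_i(b_i(\mathbf P^n),P^n_{-i})\ge W_i(p',P^n_{-i})$. Passing to the limit gives $p=b_i(\mathbf P)$. Since the price interval is compact, $b_i$ is continuous. A fixed point of $(b_i)_{i\in\mathcal N}$ is an equilibrium. ∎

## 4. Market Area and Ownership Analysis

Let $q=0$ and fix a player $i$. Let $\mathcal S_i'(\mathbf P)$ be the set of customers for whom $i$ is cheapest, with ties allowed. Expanding the squares in (2), we see that this set is defined by

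$$2(\mathbf x_j-\mathbf x_i)\cdot\mathbf x\le P_j-P_i+\|\mathbf x_j\|^2-\|\mathbf x_i\|^2\qquad\text{for all }j\ne i.\tag{3}$$

**Lemma 2.** *When $q=0$, the following hold for every player $i$.*

*(a) Whatever the other prices are, $i$ can earn positive revenue.*

*(b) The set $\mathcal S'_i(\mathbf P)$ is compact and convex, and has volume $S_i(\mathbf P)$. If $\mathbf x\in\mathcal S_i'(\mathbf P)$ and $\mathbf y\in\mathcal S_i'(\mathbf Q)$, then $\frac{\mathbf x+\mathbf y}2\in\mathcal S_i'\big(\frac{\mathbf P+\mathbf Q}2\big)$.*

*(c) The area $S_i$, and hence the revenue $W_i$, is continuous in $\mathbf P$.*

*Proof.* (a) Let $\delta>0$ be the distance from $\mathbf x_i$ to the nearest other company. Any price $P_i<\delta^2/2$ wins the ball of radius $\delta/4$ around $\mathbf x_i$, because $P_i+(\delta/4)^2<(3\delta/4)^2$.

(b) The inequalities (3) are linear in $(\mathbf x,\mathbf P)$. This gives closedness, convexity and the midpoint property. Ties lie on countably many hyperplanes, so they do not affect volume. The set $\mathcal S_i'(\mathbf P)$ is largest when $P_i=0$ and the other players charge $P_{upper}$. That largest set is convex, contains a ball and has finite volume, so it is bounded.

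(c) Take a cube $\mathcal Q$ containing that largest set. Since prices are nonnegative, all sufficiently distant companies are more expensive than $i$ throughout $\mathcal Q$, for every $\mathbf P$. Thus $\mathcal S'_i(\mathbf P)$ is cut out of $\mathcal Q$ by a fixed finite list of the inequalities (3). A small change in $\mathbf P$ translates each bounding hyperplane slightly. The volume therefore changes by at most that of finitely many thin slabs of $\mathcal Q$. ∎

## 5. Market Equilibrium when $q=0$

By Lemmas 1 and 2(c), it suffices to show that best responses are unique.

Fix $i$ and $P_{-i}$. Write $\mathcal S'(p)$, $S(p)$ and $W(p)$ for the closed market, the area and the revenue of $i$ at price $p$. In both proofs below, we suppose that $p_0\ne p_1$ are best responses. By Lemma 2(a), their common revenue $W^*$ is positive. A bar denotes the average over the indices $0$ and $1$, so that $\bar p=(p_0+p_1)/2$.

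### 5.1 Single-feature (1D) market

**Theorem 2** ([6, Theorem 3])**.** *In the model of Section 3 with $K=1$ and $q=0$, best responses are unique and a Nash equilibrium exists.*

*Proof.* Write $\mathcal S'(p_k)=[a_k,a_k+w_k]$ for $k=0,1$. By Lemma 2(b), $\mathcal S'(\bar p)$ contains $[\bar a,\bar a+\bar w]$. Hence
$$W(\bar p)\ge\bar p\,\bar w>\sqrt{p_0p_1}\sqrt{w_0w_1}=W^*,$$
a contradiction. ∎

### 5.2 Dual-feature (2D) market

The main theorem needs one more factor.

**Theorem 3** ([6, Theorem 5])**.** *In the model of Section 3 with $K=2$ and $q=0$, best responses are unique and a Nash equilibrium exists.*

*Proof.* For $k=0,1$, let $[a_k,a_k+w_k]$ be the projection of $\mathcal S'(p_k)$ on the horizontal axis. For $t\in[0,1]$, the vertical line with abscissa $a_k+tw_k$ meets $\mathcal S'(p_k)$ in a nonempty segment, possibly a single point. Let $l_k(t)$ be its length, and let $h_k=\int_0^1l_k(t)\,dt$ be the mean height. Then $S(p_k)=w_kh_k$, so

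$$W^*=p_0w_0h_0=p_1w_1h_1>0.$$

Take the two segments with the same value of $t$. By Lemma 2(b), $\mathcal S'(\bar p)$ contains the midpoint of their lower ends, the midpoint of their upper ends, and the segment between these midpoints. That segment is vertical, has abscissa $\bar a+t\bar w$, and has length $\bar l(t)$. Integrating over $t$ gives

$$S(\bar p)\ge\bar w\int_0^1\bar l(t)\,dt=\bar w\,\bar h.$$

Now apply the inequality of arithmetic and geometric means to each factor. It is strict for the price, so

$$W(\bar p)\ge\bar p\,\bar w\,\bar h>\sqrt{p_0p_1}\,\sqrt{w_0w_1}\,\sqrt{h_0h_1}=W^*.$$

This contradicts the optimality of $p_0$ and $p_1$. ∎

The proof makes no general position assumption. Companies may be collinear, many markets may meet at a point, and outside companies may enter or leave as prices change.

**Remark (Degenerate markets).** Existence for $q=0$ and $K\le2$ also holds if players may share positions or have infinite areas, with the convention $0\cdot\infty=0$.

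If several players share a position, fix all their prices at $0$. None of them can gain a customer by deviating.

If any other player $i$ has infinite area at some $\mathbf P$, then the closed convex set $\mathcal S'_i(\mathbf P)$ contains a ray, with direction $\mathbf v$ say. By (3), $(\mathbf x_j-\mathbf x_i)\cdot\mathbf v\le0$ for all $j$. Fix $P_i>0$ as in Lemma 2(a). Whatever the others charge, $i$ then wins a ball and all its translates in direction $\mathbf v$, and earns infinite revenue.

All these fixed prices are best responses whatever the remaining players do. The proofs above apply unchanged to the remaining players.

## 6. Market Equilibrium when $q=1$

Theorem 7 of [6] asserts that an equilibrium always exists when $K=1$ and $q=1$. We show that this statement is false.

When $q=1$, the areas appear in the aggregate prices that define them. We call a family of finite areas $(S_j)_{j\in\mathcal N'}$ *consistent* with $\mathbf P$ if it satisfies (2) and Definition 1. In our example this family is unique, so the game is unambiguous.

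**Theorem 4.** *Let $K=1$ and $q=1$, and place company $j$ at each integer $j$. Let the players be $0$ and $1$. Fix $P_2=11/5$, and $P_j=1$ for $j\notin\{0,1,2\}$. There is $\beta_0>0$ such that, for every $0<\beta<\beta_0$ and every $P_{upper}\ge6$, each price vector has exactly one consistent family of finite areas, and the game has no pure Nash equilibrium.*

The full proof is in the appendix, and the idea is as follows. In any equilibrium, player 1 must charge the highest price that keeps company 2 out. If player 0 now cuts its price, it weakens the brand of player 1. Company 2 then enters and weakens that brand further, which benefits player 0. If player 0 raises its price, company 2 stays out and there is no corresponding loss. The demand of player 0 thus has a convex kink at its current price, and such a price cannot be optimal.

The example satisfies the no "wipe out" condition of [6], which here reads $\beta<1$. The argument in [6] considers the kinks that arise when a company's own neighbors change. Here the kink is caused by a company that is not a neighbor of player 0.

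## 7. Conclusion

Without brand effect, existence of equilibrium in the dual-feature market follows from writing revenue as a product of three factors and averaging two optimal prices. Changes in a company's neighbors play no role. The affine matching of slices is special to the plane, and for more features or nonuniform customers the method of [4] remains the appropriate one. With a linear brand effect and fixed-price outside companies, existence can fail even on the line and for arbitrarily small brand weight.

## 8. Appendix

### 8.1 Proof of Theorem 4

Throughout, $0\le\beta\le1/10$. Let $\mathbf p=(P_j)_{j\in\mathbb Z}$ be the sequence of all prices. Put $u_j=P_j-\beta S_j$, so that $P_j\{x\}=u_j+(x-j)^2$. For $j<k$, company $j$ is cheaper than company $k$ exactly to the left of

$$r_{jk}=\frac{j+k}2+\frac{u_k-u_j}{2(k-j)}.$$

**Step 1: The game is well defined.** Consider any consistent family of finite areas. Every customer is within distance $2$ of a company with price $1$, so nobody buys at an aggregate price above $5$. The market of a surviving company $j$ is an interval with an endpoint at distance at least $S_j/2$ from $j$. Hence $P_j+S_j^2/4-\beta S_j\le5$, which gives

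$$S_j\le5\quad\text{and}\quad P_j<6\qquad\text{for every surviving }j.\tag{4}$$

For a bounded sequence $\mathbf u$, the resulting areas are

$$A_j(\mathbf u)=\Big(\min_{k>j}r_{jk}-\max_{k<j}r_{kj}\Big)^+.$$

We have $A_j(\mathbf 0)=1$ and $\|A(\mathbf u)-A(\mathbf u')\|_\infty\le2\|\mathbf u-\mathbf u'\|_\infty$. So $\mathbf S\mapsto A(\mathbf p-\beta\mathbf S)$ is a contraction on the space of bounded sequences. By (4), its unique fixed point $\mathbf S^\beta(\mathbf P)$ is the only consistent family of finite areas. The same bounds give

$$\|\mathbf S^\beta(\mathbf P)-\mathbf S^0(\mathbf Q)\|_\infty\le10\beta+2\|\mathbf P-\mathbf Q\|_\infty.\tag{5}$$

A player who charges $1/4$ wins all customers within distance $1/10$ of its position. Indeed, its aggregate price there is at most $0.26$, while every rival's is at least $0.81-5\beta\ge0.31$. So both players earn positive revenue in any equilibrium, and by (4) their prices lie in $(0,6)$. It therefore suffices to treat $P_{upper}=6$.

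**Step 2: Formulas for the areas.** Suppose that every company other than $2$ survives. The markets of the surviving companies are consecutive intervals, ordered as the companies are. Since $r_{13}=(r_{12}+r_{23})/2$, the market of $1$ ends at $r_{13}-S_2/2$ and that of $3$ begins at $r_{13}+S_2/2$, whether or not $2$ survives. Here

$$S_2=(r_{23}-r_{12})^+=\Big(1+\frac{u_1+u_3}2-u_2\Big)^+.\tag{6}$$

Let a tilde denote the restriction of a sequence to $\mathbb Z\setminus\{2\}$. On this index set, let $\mathbf e$ be the indicator of $\{1,3\}$, and define

$$(L\mathbf v)_j=\sum_k\frac{v_j-v_k}{2|j-k|},$$

where $k$ runs over the predecessor and the successor of $j$ in $\mathbb Z\setminus\{2\}$. Subtracting the endpoints of each market gives

$$\tilde{\mathbf S}=\mathbf 1+\tfrac12\mathbf e-L\tilde{\mathbf u}-\tfrac12S_2\,\mathbf e.\tag{7}$$

**Step 3: The game with $\beta=0$.** Every company $j\le-1$ wins the customers near $j-1/4$, and every company $j\ge3$ wins those near $j+1/4$. Both players survive at an equilibrium, and by (5) also at nearby prices. Near any equilibrium, (6) and (7) therefore give

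$$S_0=\tfrac32+\tfrac12P_1-P_0,\qquad S_1=\tfrac74+\tfrac12P_0-\tfrac34P_1-\tfrac14\big(P_1-\tfrac75\big)^+.$$

The first-order condition of player 0 is $P_0=(3+P_1)/4$. If $P_1<7/5$, the first-order condition of player 1 then gives $P_1=17/11>7/5$. If $P_1>7/5$, it gives $P_1=33/25<7/5$. So the only possible equilibrium is

$$\mathbf P^\circ=\big(\tfrac{11}{10},\tfrac75\big).$$

At this point $S_1=5/4$, and $S_j\ge1$ for every $j\ne2$.

**Step 4: The kink for small $\beta>0$.** By (5), every company other than $2$ survives for all $(\mathbf P,\beta)$ near $(\mathbf P^\circ,0)$, so (6) and (7) hold there. The operator $L$ has norm at most $2$ on bounded sequences. Hence $G=(I-\beta L)^{-1}$ exists and equals $I+\beta L+O(\beta^2)$. Substituting $\mathbf u=\mathbf p-\beta\mathbf S$ in (7) gives

$$\tilde{\mathbf S}=\mathbf F(\mathbf P)-\tfrac12S_2\,G\mathbf e,\qquad\mathbf F(\mathbf P)=G\big(\mathbf 1+\tfrac12\mathbf e-L\tilde{\mathbf p}\big).\tag{8}$$

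The map $\mathbf F$ is affine in $\mathbf P$, with

$$\frac{\partial F_1}{\partial P_0}=\frac12+O(\beta),\qquad\frac{\partial F_3}{\partial P_0}=O(\beta),\qquad\frac{\partial F_1}{\partial P_1}=-\frac34+O(\beta).$$

Substituting (8) in (6) gives $S_2=(m(\mathbf P)+\theta S_2)^+$, where

$$m(\mathbf P)=\tfrac12\big(P_1-\tfrac75\big)-\tfrac\beta2(F_1+F_3),\qquad\theta=\beta+\tfrac\beta4\big((G\mathbf e)_1+(G\mathbf e)_3\big)=O(\beta).$$

For small $\beta$ we have $\theta<1$, and so $S_2=m^+/(1-\theta)$. The function $m$ is affine, with

$$\frac{\partial m}{\partial P_0}=-\frac\beta4+O(\beta^2),\qquad\frac{\partial m}{\partial P_1}=\frac12+O(\beta).$$

Finally, $(G\mathbf e)_0=-\beta/2+O(\beta^2)$ and $(G\mathbf e)_1=1+O(\beta)$. Thus (8) becomes

$$S_0=F_0+c_0\,m^+,\qquad S_1=F_1-c_1\,m^+,\tag{9}$$

where $c_0=\beta/4+O(\beta^2)$ and $c_1=1/2+O(\beta)$ do not depend on $\mathbf P$.

**Step 5: No equilibrium exists.** Suppose that equilibria $\mathbf P^n$ exist for a sequence of positive values $\beta_n\to0$. By (5), every limit point of $(\mathbf P^n)$ is an equilibrium for $\beta=0$. Hence $\mathbf P^n\to\mathbf P^\circ$, and (9) holds in a neighborhood of $\mathbf P^n$ for large $n$.

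If $m(\mathbf P^n)\ne0$, then $W_1$ is differentiable at $\mathbf P^n$, and

$$\frac{\partial W_1}{\partial P_1}=S_1+P_1\frac{\partial S_1}{\partial P_1}=
\begin{cases}
\frac54-\frac75\cdot\frac34+o(1)=\frac15+o(1)&\text{if }m(\mathbf P^n)<0,\\[4pt]
\frac54-\frac75+o(1)=-\frac3{20}+o(1)&\text{if }m(\mathbf P^n)>0.
\end{cases}$$

This is nonzero for large $n$, so player 1 is not at a best response.

If $m(\mathbf P^n)=0$, then by (9) the right derivative of $W_0$ in $P_0$ exceeds its left derivative by

$$P_0^n\,c_0\left|\frac{\partial m}{\partial P_0}\right|,$$

which is positive for large $n$. At an interior maximum, however, the right derivative is at most $0$ and the left derivative is at least $0$. So player 0 is not at a best response.

Both cases are impossible, which proves the theorem. ∎
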